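# Two-sided convergence bounds for block GMRES applied to Sylvester equations

Claude

*Autonomous unpublished manuscript*

We study block GMRES for the Sylvester equation $AX-XB=C$ when the field of values of $A$ lies in a compact convex set $E$, not reduced to a point, that contains no eigenvalue of the $p\times p$ matrix $B$. The fields of values of $A$ and $B$ may overlap. We show that the worst relative residual after $m$ steps, over all such $A$ and all right-hand sides, lies between $\sigma_m$ and $(21+4\log\min(m,p))\sigma_m$. The number $\sigma_m<1$ is obtained from $E$ and $B$ through one $p\times p$ Stein equation. Examples with $m=p$ show that the logarithm cannot be removed. For tolerances at most $1/7$, we determine the worst-case iteration count within a factor 2, and we give a bound for it that involves $B$ only through its eigenvalues. Under the same hypothesis, we obtain an explicit rate for restarted GMRES and a quasi-optimality constant for FOM.

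**Keywords:** Sylvester equation, GMRES, FOM, field of values, Faber polynomials, Nevanlinna–Pick interpolation

**AMS subject classification:** 65F10

## 1. Introduction

Let $A\in\mathbb C^{N\times N}$, $B\in\mathbb C^{p\times p}$ and $C\in\mathbb C^{N\times p}$, where typically $N\gg p$. We are concerned with the iterative solution of

$$\mathcal S(X)=C,\qquad \mathcal S(X)=AX-XB. \tag{1.1}$$

Robbé and Sadkane [21, proposition 4.1] proved, for real data, that the block GMRES residuals satisfy

$$\|R_m^g\|_{\rm F}\le\Big(1-\frac{d^2}{\|\mathcal S\|^2}\Big)^{m/2}\|R_0\|_{\rm F} \tag{1.2}$$

when the fields of values $\mathcal F(A)$ and $\mathcal F(B)$ are at distance $d>0$. They also showed that stagnation forces $\mathcal F(A)$ to contain an eigenvalue of $B$. Their results give no rate when $\mathcal F(A)$ meets $\mathcal F(B)$ but avoids the spectrum of $B$.

For $p=1$ and $B=0$, inequality (1.2) is the bound of Elman [12]. Its convergence factor was improved by Beckermann et al. [6], and Beckermann [4] obtained better constants by means of Faber polynomials. In [5], Beckermann analyzed rational Galerkin methods for Sylvester equations with disjoint fields of values. Casulli and Robol [9] extended this analysis to block spaces, where it leads to matrix-valued extremal problems. Nevanlinna [18] worked under spectral separation alone and found the best asymptotic rate of $\|q(A)\|\,\|q(B)^{-1}\|$ for scalar polynomials $q$. His estimates at finite degree involve pseudospectra of $B$. Another solver for equations with one large and one small coefficient was proposed by Batakci and Wilber [3]. Finally, Crouzeix's conjecture was recently proved by Jin [14] and by Lorist and Schwenninger [17], and its matrix-valued version in [19]. The latter bounds the residual by twice the value of a matrix polynomial minimax problem on $\mathcal F(A)$, but it does not evaluate that problem. We do not use it.

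In this note we drop all assumptions on $\mathcal F(B)$ and estimate the worst-case residual from both sides for each individual $B$. Suppose that $E$ is a compact convex set with more than one point, and that it contains no eigenvalue of $B$. Let $\rho_m$ be the supremum of $\|R_m^g\|_{\rm F}/\|R_0\|_{\rm F}$ over all $N$, all $A$ with $\mathcal F(A)\subset E$ and all $R_0\ne0$. Our main result is

$$\sigma_m\le\rho_m\le\min\{5+\tfrac32\log m,\ 21+4\log p\}\,\sigma_m,\qquad \sigma_m=\|G^{1/2}T^mG^{-1/2}\|_2 .$$

Here $T=\varphi(B)$, where $\varphi$ maps the exterior of $E$ conformally onto the unit disc with $\varphi(\infty)=0$, and $G-T^*GT=I$. For $p=1$ the upper bound is known, with a better constant [4]. The new case is that of a general nonnormal $B$, for which $\sigma_m$ can be arbitrarily smaller than the bound obtained from a single Faber polynomial.

Section 2 relates the residuals to an interpolation problem, and section 3 provides the tools for converting interpolants into polynomials. In section 4 we prove the main result, show that the logarithm is needed, and treat restarting and FOM. Section 5 derives bounds from the eigenvalues of $B$ alone and returns to the setting of (1.2).

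We write $(Y,Z)_{\rm F}=\operatorname{trace}(Z^*Y)$, and $\|\mathcal S\|$ is the operator norm induced by $\|\cdot\|_{\rm F}$. The spectrum of $B$ is $\operatorname{sp}(B)$ and the open unit disc is $\mathbb D$. For a matrix function $Q$ analytic in $\mathbb D$, we set $\|Q\|_\infty=\sup_{\mathbb D}\|Q(t)\|_2$. The mean of a function $g$ of $\theta\in[0,2\pi]$ is $\langle g\rangle$. Logarithms are natural. Unless stated otherwise, $E$ is as above and

$$\mathcal F(A)\subset E,\qquad \operatorname{sp}(B)\cap E=\emptyset . \tag{1.3}$$

In particular, $\mathcal S$ is nonsingular.

## 2. Relationship between the residuals and an interpolation problem

### 2.1. Residual polynomials

Given $X_0$, let $R_0=C-\mathcal S(X_0)$ and

$$\mathcal K_m=\Big\{\sum_{j=0}^{m-1}A^jR_0Z_j:\ Z_j\in\mathbb C^{p\times p}\Big\}.$$

As in [21], the GMRES residual $R_m^g$ is the element of $R_0-\mathcal S(\mathcal K_m)$ of least Frobenius norm, and the FOM residual $R_m^f$ is the element orthogonal to $\mathcal K_m$. For real data, allowing complex $Z_j$ does not change these residuals.

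For a matrix polynomial or power series $P(z)=\sum P_jz^j$ we write

$$P(A)\circ X=\sum A^jXP_j,\qquad P[B]=\sum P_jB^j .$$

**Lemma 2.1.** The set $R_0-\mathcal S(\mathcal K_m)$ consists of the matrices $P(A)\circ R_0$, where $P$ is a $p\times p$ polynomial of degree at most $m$ with $P[B]=I$.

*Proof.* We have $R_0-\mathcal S(Z(A)\circ R_0)=P(A)\circ R_0$ with $P(z)=I-Z(z)(zI-B)$. Since $z^jI-B^j$ is right divisible by $zI-B$, a polynomial $P$ has this form if and only if $P[B]=I$. □

Let $\psi(t)=c/t+c_0+c_1t+\cdots$, $c>0$, be the conformal map of $\mathbb D$ onto the complement of $E$ in the Riemann sphere, and let $\varphi=\psi^{-1}$. Since $E$ is convex, $\psi$ extends continuously to the unit circle. The matrix $T=\varphi(B)$ is nonsingular, satisfies $\psi(T)=B$, and has spectral radius

$$\gamma=\max_{\lambda\in\operatorname{sp}(B)}|\varphi(\lambda)|<1 .$$

If $P$ has degree at most $m$, then $P^\sharp(t)=t^mP(\psi(t))$ is analytic in $\mathbb D$, and

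$$P^\sharp[T]=P[B]\,T^m,\qquad \|P^\sharp\|_\infty\le\max_{z\in E}\|P(z)\|_2 . \tag{2.1}$$

The identity is checked term by term, and the inequality is the maximum principle.

### 2.2. The norm associated with $T$

The solution of the Stein equation $G-T^*GT=I$ is $G=\sum_{j\ge0}T^{*j}T^j$. Hence

$$\sigma_m^2=\|G^{1/2}T^mG^{-1/2}\|_2^2=\max_{u\ne0}\frac{\sum_{j\ge m}\|T^ju\|_2^2}{\sum_{j\ge0}\|T^ju\|_2^2}. \tag{2.2}$$

It follows that

$$\sigma_{m+k}\le\sigma_m\sigma_k,\qquad \sigma_1^2=1-\|G\|_2^{-1},\qquad \gamma^m\le\sigma_m\le\|T^m\|_2 . \tag{2.3}$$

More generally, define a norm $\nu$ on $\mathbb C^{p\times p}$ by

$$\nu(Y)^2=\max_{u\neq0}\frac{\sum_{j\ge0}\|YT^ju\|_2^2}{\sum_{j\ge0}\|T^ju\|_2^2}.$$

Directly from this definition,

$$\nu(T^k)=\sigma_k,\qquad \nu(YT^k)\le\sigma_k\,\nu(Y). \tag{2.4}$$

The next lemma is a known form of the tangential Nevanlinna–Pick theorem [2,22]. We include the standard isometry proof (see [1]).

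**Lemma 2.2.** $\nu(Y)=\min\{\|Q\|_\infty:\ Q\text{ analytic in }\mathbb D,\ Q[T]=Y\}$.

*Proof.* Suppose that $Q[T]=Y$. The block Toeplitz operator $(x_j)_j\mapsto(\sum_iQ_ix_{i+j})_j$ has norm at most $\|Q\|_\infty$ and maps $(T^ju)_j$ to $(YT^ju)_j$. Thus $\nu(Y)\le\|Q\|_\infty$.

Conversely, let $\nu(Y)=1$. Then $\Delta=\sum_jT^{*j}(I-Y^*Y)T^j$ is positive semidefinite and $\Delta+Y^*Y=T^*\Delta T+I$. So there is a unitary matrix $U=(U_{ij})_{i,j=1,2}$ of order $2p$ with

$$U\begin{pmatrix}\Delta^{1/2}T\\ I\end{pmatrix}=\begin{pmatrix}\Delta^{1/2}\\ Y\end{pmatrix}.$$

Iterating the first block row gives $\Delta^{1/2}=\sum_jU_{11}^jU_{12}T^j$. The second row then reads $Y=Q[T]$, where

$$Q(t)=U_{22}+tU_{21}(I-tU_{11})^{-1}U_{12}.$$

If $x=(I-tU_{11})^{-1}U_{12}u$, then $U$ maps $(tx,u)$ to $(x,Q(t)u)$. Hence $\|Q(t)u\|_2\le\|u\|_2$ for $|t|<1$. □

We also need a limit on how quickly $\sigma_k$ can fall. The following estimate is in the spirit of the Nikolskii inequalities for shift-invariant spaces [8].

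**Lemma 2.3.** For $1\le k\le m$, we have $\sigma_k^2\le\sigma_m^2+p(m-k)/m$.

*Proof.* Put $\eta_j=\|T^jG^{-1/2}\|_{\rm F}^2$, so that $\sum_j\eta_j=p$. Since

$$T^{j+1}G^{-1/2}=(T^jG^{-1/2})(G^{1/2}TG^{-1/2})$$

and $\sigma_1<1$, the sequence $\eta_j$ is nonincreasing. Therefore $\sum_{j=k}^{m-1}\eta_j\le p(m-k)/m$. If $u^*Gu=1$, then $\|T^ju\|_2^2\le\eta_j$, and the result follows from (2.2). □

## 3. Faber polynomials with matrix coefficients

The Faber polynomial $F_j$ of $E$ has degree $j$. We use its two classical properties (see, e.g., [10,15]): for small $t$,

$$h(t,z):=\frac{-t\psi'(t)}{\psi(t)-z}=\sum_{j\ge0}F_j(z)t^j,\qquad F_j(\psi(t))=t^{-j}+O(t). \tag{3.1}$$

For $z\in E$, convexity shows that $f=1/(\psi-z)$ maps $\mathbb D$ conformally onto a domain that is starlike with respect to $0$. Since $h=tf'/f$, the analytic criterion for starlikeness [10] gives

$$\operatorname{Re}h(t,z)>0,\qquad t\in\mathbb D,\ z\in E. \tag{3.2}$$

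The function $H(t)=h(t,A)=\sum_jF_j(A)t^j$ is analytic in $\mathbb D$. For a unit vector $x$ we have $x^*H(t)^{-1}x=1/h(t,x^*Ax)$. Thus $H(t)^{-1}$, and hence $H(t)$, has positive definite Hermitian part. For $0<r<1$, the matrix

$$M_r(\theta)=H(re^{\mathrm i\theta})+H(re^{\mathrm i\theta})^*$$

is therefore positive definite, and

$$\langle M_r\rangle=2I,\qquad \langle e^{-\mathrm ij\theta}M_r\rangle=r^jF_j(A)\quad(j\ge1). \tag{3.3}$$

For a continuous $N\times p$ function $g$, the Cauchy–Schwarz inequality gives $|(\langle M_rg\rangle,X)_{\rm F}|^2\le2\|X\|_{\rm F}^2\langle\|M_r^{1/2}g\|_{\rm F}^2\rangle$ for all $X$. Equivalently,

$$\|\langle M_rg\rangle\|_{\rm F}^2\le2\,\big\langle\|M_r^{1/2}g\|_{\rm F}^2\big\rangle . \tag{3.4}$$

This positivity argument and the scalar case of the next lemma are due to Beckermann [4] and to Beckermann and Reichel [7].

**Lemma 3.1.** Let $Q(t)=\sum_{j=0}^{m-1}Q_jt^j$ and $P=\sum_{j=0}^{m-1}Q_jF_{m-j}$. Then

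$$\|P(A)\circ X\|_{\rm F}\le2\|Q\|_\infty\|X\|_{\rm F},\qquad \max_{z\in E}\|P(z)\|_2\le2\|Q\|_\infty ,$$

and $P^\sharp(t)=Q(t)+O(t^{m+1})$.

*Proof.* Take $g=e^{-\mathrm im\theta}XQ(e^{\mathrm i\theta})$ in (3.4). The right-hand side is at most $4\|Q\|_\infty^2\|X\|_{\rm F}^2$, and $\langle M_rg\rangle\to P(A)\circ X$ as $r\to1$ by (3.3). The second inequality is the case $N=1$, $A=z$. The last assertion follows from (3.1). □

The interpolant of lemma 2.2 is not a polynomial, so it has to be truncated. Let

$$a_j=4^{-j}\binom{2j}{j},\qquad L_n=\sum_{j=0}^{n-1}a_j^2 .$$

The $L_n$ are Landau's constants [16]. We have $L_2=5/4$ and, by Stirling's formula, $L_n=\pi^{-1}\log n+O(1)$. By induction $a_j^2\le1/(3j+1)$, and for $j\ge1$ this is at most $\frac38(j+\frac12)^{-1}\le\frac38\log\frac{j+1}j$. Hence

$$L_n\le1+\tfrac38\log n . \tag{3.5}$$

The following lemma combines Landau's kernel with that of de la Vallée Poussin.

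**Lemma 3.2.** Let $1\le k\le m$, $\ell=m-k+1$ and

$$\Lambda\ge\min\big\{\sqrt{m/\ell},\ L_{\lceil m/\ell\rceil}\big\}. \tag{3.6}$$

For every bounded analytic matrix function $Q$ on $\mathbb D$, there is a polynomial $\widetilde Q$ of degree less than $m$ with $Q-\widetilde Q=O(t^k)$ and $\|\widetilde Q\|_\infty\le\Lambda\|Q\|_\infty$.

*Proof.* Let $K(t)=\sum K_jt^j$ be a scalar polynomial with $K_j=1$ for $\ell-1\le j\le m-1$. Then

$$\widetilde Q(t)=\big\langle Q(te^{\mathrm i\theta})K(e^{\mathrm i\theta})e^{-\mathrm i(m-1)\theta}\big\rangle=\sum_{j=0}^{m-1}K_{m-1-j}Q_jt^j$$

has the same first $k$ coefficients as $Q$, and $\|\widetilde Q\|_\infty\le\langle|K|\rangle\|Q\|_\infty$.

We give two such kernels. Put $D_n(t)=1+t+\dots+t^{n-1}$. The kernel $K=D_mD_\ell/\ell$ has the required coefficients, and $\langle|K|\rangle\le\sqrt{m/\ell}$ by the Cauchy–Schwarz inequality.

Next let $n=\lceil m/\ell\rceil$ and $g(t)=\sum_{j<n}a_jt^j=(1-t)^{-1/2}+O(t^n)$. Then

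$$K(t)=\frac{g(t^\ell)^2D_\ell(t)^2}{\ell}=\frac{D_\ell(t)}{\ell(1-t)}+O(t^{n\ell})$$

has $K_j=1$ for $\ell-1\le j\le n\ell-1$. Parseval's identity for $g(t^\ell)D_\ell(t)$ gives $\langle|K|\rangle=L_n$. □

## 4. Convergence analysis

We begin with the lower bound, which is a matrix form of the classical Bernstein–Walsh argument.

**Lemma 4.1.** For every $m\ge1$ we have $\rho_m\ge\sigma_m$, even if the supremum defining $\rho_m$ is restricted to normal matrices $A$.

*Proof.* Let $u$ attain the maximum in (2.2), with $u^*Gu=1$. Define the row function

$$w(t)=\sum_{j\ge0}(T^{m+j}u)^*t^j .$$

On the unit circle, $\langle\|w\|_2^2\rangle=\sigma_m^2>0$. Let $P$ have degree at most $m$ with $P[B]=I$, and put $y=wP^\sharp=\sum y_jt^j$. By (2.1),

$$\sum_jy_jT^ju=\sum_j(T^{m+j}u)^*P^\sharp[T]\,T^ju=\sigma_m^2 .$$

Since $\sum_j\|T^ju\|_2^2=1$, it follows that $\langle\|y\|_2^2\rangle^{1/2}\ge\sigma_m^2$.

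Let $\zeta_1,\dots,\zeta_N$ be the $N$th roots of unity. Take $A=\operatorname{diag}(\psi(\zeta_i))$, and let $R_0$ have rows $N^{-1/2}w(\zeta_i)$. Then $\mathcal F(A)\subset E$ and

$$\|P(A)\circ R_0\|_{\rm F}^2=\frac1N\sum_i\|y(\zeta_i)\|_2^2 .$$

All the functions $y$ belong to a fixed finite-dimensional space of continuous functions. The Riemann sums therefore converge to $\langle\|y\|_2^2\rangle$ with uniformly small relative error. As $N\to\infty$, we obtain $\liminf\|R_m^g\|_{\rm F}\ge\sigma_m^2$, whereas $\|R_0\|_{\rm F}\to\sigma_m$. □

Truncation and the passage to Faber polynomials both perturb the interpolation condition. The point of the next proof is that the error is small in the norm $\nu$, so that it can be removed by iteration.

**Lemma 4.2.** Let $1\le k\le m$ and let $\Lambda$ satisfy (3.6). Then

$$\rho_m\le2\Lambda\sigma_m+(1+2\Lambda)\sigma_k\,\rho_m . \tag{4.1}$$

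*Proof.* We may assume that $\eta=(1+2\Lambda)\sigma_k<1$, since otherwise there is nothing to prove.

Given $Y\in\mathbb C^{p\times p}$, lemma 2.2 provides $Q$ with $Q[T]=Y$ and $\|Q\|_\infty=\nu(Y)$. Let $\widetilde Q$ be given by lemma 3.2, and let $P_Y$ be the polynomial associated with $\widetilde Q$ in lemma 3.1. Then

$$\|P_Y(A)\circ R_0\|_{\rm F}\le2\Lambda\nu(Y)\|R_0\|_{\rm F},\qquad \max_E\|P_Y\|_2\le2\Lambda\nu(Y). \tag{4.2}$$

Moreover, $Q-P_Y^\sharp=t^kW$ with $W$ analytic. By (2.1) and the maximum principle, $\|W\|_\infty\le(1+2\Lambda)\nu(Y)$. Evaluation at $T$ gives $Y-P_Y[B]T^m=W[T]T^k$. Hence, by (2.4) and lemma 2.2,

$$\nu\big(Y-P_Y[B]T^m\big)\le\eta\,\nu(Y).$$

Now set $Y_0=T^m$ and $Y_{i+1}=Y_i-P_{Y_i}[B]T^m$, so that $\nu(Y_i)\le\eta^i\sigma_m$. By (4.2), and since $E$ is infinite, the series $P=\sum_iP_{Y_i}$ converges to a polynomial of degree at most $m$. Telescoping gives $P[B]T^m=T^m$, that is, $P[B]=I$. Lemma 2.1 and (4.2) yield $\rho_m\le2\Lambda\sigma_m/(1-\eta)$, which is (4.1). □

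Let $n(\varepsilon)$ be the least $m$ with $\sigma_m\le\varepsilon$. Let $n^g(\varepsilon)$ be the least $m$ with $\rho_m\le\varepsilon$, which is the worst-case number of GMRES steps.

**Theorem 4.3.** Let $E$ be a compact convex set with more than one point, and let $B\in\mathbb C^{p\times p}$ have no eigenvalue in $E$.

1. For every $m\ge1$,
$$\sigma_m\le\rho_m\le\kappa\,\sigma_m,\qquad \kappa=\min\{5+\tfrac32\log m,\ 21+4\log p\}.$$
In particular, $\|R_m^g\|_{\rm F}\le\kappa\sigma_m\|R_0\|_{\rm F}$ whenever $\mathcal F(A)\subset E$.

2. If $m\ge2n(1/7)$, then $\rho_m\le5\sigma_m$. For $0<\varepsilon\le1/7$,
$$n(\varepsilon)\le n^g(\varepsilon)\le n(\varepsilon)+n(1/7)\le2n(\varepsilon).$$

3. For fixed $E$ and $B$, $\limsup_{m\to\infty}\rho_m/\sigma_m\le2$.

*Proof.* The lower bounds follow from lemma 4.1.

For part 1, first take $k=m$ and $\Lambda=L_m$ in (4.1). Since $\rho_m\le1$, inequality (3.5) gives

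$$\rho_m\le(1+4L_m)\sigma_m\le(5+\tfrac32\log m)\sigma_m .$$

Next take $n=2500p^2$, $\ell=\lceil m/n\rceil$ and $k=m-\ell+1$. Then $\lceil m/\ell\rceil\le n$, so $\Lambda=4+\frac34\log p$ is admissible by (3.5). Since $m-k<m/n$, lemma 2.3 gives $\sigma_k\le\sigma_m+1/(50\sqrt p)$. Also $1+2\Lambda=9+\frac32\log p\le9\sqrt p$. Thus (4.1) implies

$$\rho_m\le(17+3\log p)\sigma_m+\tfrac9{50}\rho_m ,$$

and so $\rho_m\le(21+4\log p)\sigma_m$.

For part 2, take $k=n(1/7)$ and $m\ge2k$. Then $\ell>m/2$, so $\Lambda=5/4$ is admissible and (4.1) gives $\rho_m\le\frac52\sigma_m+\frac12\rho_m$. For $m=n(\varepsilon)+k\ge2k$, it follows from (2.3) that $\rho_m\le5\varepsilon/7$.

For part 3, take $k=\lceil\sqrt m\,\rceil$ and $\Lambda=\sqrt{m/\ell}$ in (4.1). Then $\Lambda\to1$ and $\sigma_k\to0$. □

**Remark 4.4.**

1. The constant 2 in part 3 cannot be lowered in general. For $E=[-2,2]$, $p=1$ and $B>2$, we have $\sigma_m=\gamma^m$, while $\rho_m=2\gamma^m/(1+\gamma^{2m})$ by the sharpness of the Chebyshev bound for Hermitian matrices [13].

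2. If $B$ is real and $E$ is symmetric about the real axis, lemma 4.1 holds with real $A$ and $R_0$. Indeed, $u$ can be chosen real, and a unitary transformation of each pair of rows with conjugate nodes makes both matrices real.

### 4.1. The logarithmic factor

For every $E$ and $B$ with $(1+2L_m)\sigma_m<1$, lemma 4.2 gives

$$\frac{\rho_m}{\sigma_m}\le\frac{2L_m}{1-(1+2L_m)\sigma_m}.$$

As $\sigma_m\to0$, the right-hand side tends to $2L_m=\frac2\pi\log m+O(1)$. The following proposition shows that both the logarithm and the coefficient $2/\pi$ are needed.

**Proposition 4.5.** Let $E=[-2,2]$ and let $m=p$ be odd. There are real matrices $B$ of order $p$, with no eigenvalue in $E$ and with $\sigma_m$ arbitrarily small, such that $\rho_m\ge\frac2\pi(\log m)\,\sigma_m$.

*Proof.* Here $\psi(t)=t+1/t$ and $F_j(\psi(t))=t^j+t^{-j}$ for $j\ge1$. With $j$ running over the odd integers in $[1,m]$, put

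$$f_j=\frac2{\pi j}\Big(1-\frac j{m+1}\Big),\qquad f(t)=\sum f_jt^j,\qquad F=\sum f_jF_j,\qquad \mu=2f(1).$$

Then $F$ has degree $m$, $|F|\le\mu$ on $E$, and $F(\pm2)=\pm\mu$. The trapezoidal rule for the convex function $1/x$ gives

$$\mu=\frac4\pi\Big(\sum\frac1j-\frac12\Big)>\frac2\pi\log m .$$

For $t=e^{\mathrm i\theta}$, the function $f(t)-f(1/t)$ is $\mathrm i$ times a Fejér mean of $\operatorname{sign}(\sin\theta)$. Hence the polynomial $Q(t)=t^m(f(1/t)-f(t))$ satisfies $\|Q\|_\infty\le1$.

Fix $0<\varepsilon<1/\mu$. The polynomial $\chi=1-\varepsilon F$ has no zero in $E$. Let $B_0$ be its companion matrix, arranged so that $e_1^*B_0^j=e_{j+1}^*$ for $0\le j<m$. For $\delta>0$, set

$$B=\Sigma B_0\Sigma^{-1},\qquad \Sigma=\operatorname{diag}(1,\delta,\dots,\delta).$$

From $\varepsilon F(B)=I$ we get $T^m=\varepsilon Q(T)+2\varepsilon f(T)T^m$. By lemma 2.2 and (2.4), $\sigma_m\le\varepsilon+\varepsilon\mu\sigma_m$. Thus, for every $\delta$,

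$$\sigma_m\le\frac{\varepsilon}{1-\varepsilon\mu}. \tag{4.3}$$

Let $A$ be diagonal of order $m+1$, with distinct entries in $E$ of which the first two are $2$ and $-2$. Let $x$ be a unit vector with positive entries and $x_1=x_2$, and take $R_0=xe_1^*$. By lemma 2.1,

$$R_m^g=\sum_{j=0}^mA^jx\,y_j,\qquad \sum_{j=0}^my_j\Sigma B_0^j=e_1^*,$$

for some row vectors $y_j$. These are bounded independently of $\delta$, because $x,\dots,A^mx$ are linearly independent and $\|R_m^g\|_{\rm F}\le1$.

Along a sequence $\delta\to0$ we therefore have $y_j\Sigma\to q_je_1^*$ for some scalars $q_j$. The polynomial $q(z)=\sum q_jz^j$ satisfies $e_1^*q(B_0)=e_1^*$, so $q=1-\xi\chi$ for a scalar $\xi$. The first column of $R_m^g$ tends to $q(A)x$, and

$$\|q(A)x\|_2^2\ge x_1^2\big(|q(2)|^2+|q(-2)|^2\big)=2x_1^2\big(|1-\xi|^2+|\xi|^2\varepsilon^2\mu^2\big)\ge\frac{2x_1^2\varepsilon^2\mu^2}{1+\varepsilon^2\mu^2}.$$

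Together with (4.3), this gives, along the same sequence,

$$\liminf\frac{\rho_m}{\sigma_m}\ge\sqrt2\,x_1\,\mu\,\frac{1-\varepsilon\mu}{\sqrt{1+\varepsilon^2\mu^2}} .$$

The right-hand side exceeds $\frac2\pi\log m$ when $2x_1^2$ is close enough to 1 and $\varepsilon$ is small enough. □

### 4.2. Restarted GMRES and FOM

For a short restart length, $\kappa\sigma_m$ may exceed 1. We now show that every single step reduces the residual by an explicit factor.

**Proposition 4.6.** Assume (1.3) and let $\omega=2\sigma_1/(1+\sigma_1^2)<1$. There is $Z\in\mathbb C^{p\times p}$, depending only on $E$ and $B$, such that

$$\|X-\mathcal S(XZ)\|_{\rm F}\le\omega\|X\|_{\rm F}\qquad\text{for all }X\in\mathbb C^{N\times p}. \tag{4.4}$$

Consequently $\|R_m^g\|_{\rm F}\le\omega\|R_{m-1}^g\|_{\rm F}$, and GMRES converges for every restart length.

*Proof.* Put $\mathcal H(X)=\sum_{j\ge0}F_j(A)XT^j$ and $\Gamma=T\psi'(T)$. The matrix $\Gamma$ is nonsingular and commutes with $B$. Evaluating the identity

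$$t\psi(t)H(t)X-tAH(t)X=-t^2\psi'(t)X$$

at $T$ gives $\mathcal S(\mathcal H(X))=X\Gamma$. Thus $\mathcal H$ is invertible and $\mathcal H^{-1}(X)=\mathcal S(X\Gamma^{-1})$.

Given $Y$, let

$$U=\mathcal H^{\rm adj}(Y)=\sum_{j\ge0}F_j(A)^*YT^{*j},\qquad g=\sum_{j\ge0}e^{\mathrm ij\theta}YT^{*j}.$$

We have

$$gg^*=Y\Big(G+\sum_{j\ge1}\big(e^{\mathrm ij\theta}T^{*j}G+e^{-\mathrm ij\theta}GT^j\big)\Big)Y^* .$$

By (3.3), as $r\to1$,

$$\langle M_rg\rangle\to U+Y,\qquad \langle\operatorname{trace}(M_rgg^*)\rangle\to2\operatorname{Re}(U,YG)_{\rm F}.$$

So (3.4) yields $\|U+Y\|_{\rm F}^2\le4\operatorname{Re}(U,YG)_{\rm F}$. With $J=2G-I$, this reads

$$\|U\|_{\rm F}^2+\|Y\|_{\rm F}^2\le2\operatorname{Re}(U,YJ)_{\rm F}.$$

For $\tau=\|J\|_2^{-2}$ we deduce

$$\|U-\tau YJ\|_{\rm F}^2\le(1-\tau)\|U\|_{\rm F}^2-\tau\|Y\|_{\rm F}^2+\tau^2\|YJ\|_{\rm F}^2\le(1-\tau)\|U\|_{\rm F}^2 .$$

The map $U\mapsto U-\tau YJ$ is the adjoint of $X\mapsto X-\tau\mathcal H^{-1}(XJ)$. By (2.3), $\|J\|_2=(1+\sigma_1^2)/(1-\sigma_1^2)$, so $1-\tau=\omega^2$. This proves (4.4) with $Z=\tau J\Gamma^{-1}$. The last assertion follows because $R_{m-1}^gZ\in\mathcal K_m$. □

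The usual comparison of orthogonal and oblique projections (see [11]) now transfers the bounds to FOM.

**Corollary 4.7.** Under (1.3), every FOM iterate exists and is unique, and

$$\|R_m^f\|_{\rm F}\le(2\|G\|_2-1)\,\|R_m^g\|_{\rm F}.$$

In particular, FOM with restart length $m$ converges if $(2\|G\|_2-1)\kappa\sigma_m<1$.

*Proof.* The spaces $\mathcal K_m$ and $\mathcal S(\mathcal K_m)$ have the same dimension, and $\mathcal K_mZ\subset\mathcal K_m$. By (4.4), the sine of their largest principal angle is at most $\omega$. Hence $\operatorname{dist}(W,\mathcal K_m)\le\omega\|W\|_{\rm F}$ for all $W\in\mathcal S(\mathcal K_m)$. No nonzero such $W$ is orthogonal to $\mathcal K_m$, which gives existence and uniqueness.

Take $W=R_m^f-R_m^g$. Since $R_m^g\perp W$ and $R_m^f\perp\mathcal K_m$,

$$\|W\|_{\rm F}^2=(R_m^f,W)_{\rm F}\le\omega\|R_m^f\|_{\rm F}\|W\|_{\rm F}.$$

Therefore $\|R_m^g\|_{\rm F}^2=\|R_m^f\|_{\rm F}^2-\|W\|_{\rm F}^2\ge(1-\omega^2)\|R_m^f\|_{\rm F}^2$. Finally, $(1-\omega^2)^{-1/2}=\|J\|_2=2\|G\|_2-1$. □

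**Remark 4.8.**

1. The constants $\omega$ and $2\|G\|_2-1$ are attained at $m=1$ for $E=[-2,2]$, $A=\operatorname{diag}(2,-2)$, $B=b>2$ and $R_0=(\sqrt{b+2},\sqrt{b-2})^*$. In this case $\omega=2/b$.

2. The condition $\mathcal F(A)\cap\operatorname{sp}(B)=\emptyset$ is necessary for the first step to reduce every complex residual. Suppose that $x^*Ax=\lambda$ and $By=\lambda y$ for unit vectors $x,y$. Then $R_0=xy^*$ satisfies $(\mathcal S(R_0Z),R_0)_{\rm F}=\lambda y^*Zy-y^*ZBy=0$ for all $Z$.

## 5. Bounds in terms of simpler data

### 5.1. Case where only the eigenvalues of $B$ are known

The matrix $G^{1/2}TG^{-1/2}$ is a contraction, however nonnormal $B$ may be. Its powers can thus be bounded through a Blaschke product, as in the work of Pták and Young [20]. Theorem 4.3 turns this into a bound for GMRES.

**Proposition 5.1.** Let $t_j=\varphi(\lambda_j)$, where $\lambda_1,\dots,\lambda_p\notin E$ are the eigenvalues of $B$. For $\gamma<s<1$,

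$$\sigma_m\le s^m\prod_{j=1}^p\frac{1-s|t_j|}{s-|t_j|},\qquad\text{and in particular}\qquad \sigma_m\le3^p\gamma^{(m-p)/2}. \tag{5.1}$$

Moreover, fix $E$, $p$, $\gamma\in(0,1)$ and $0<\varepsilon\le1/7$. The maximum of $n^g(\varepsilon)$ over all $B\in\mathbb C^{p\times p}$ with this value of $\gamma$ lies between two positive absolute constant multiples of

$$\frac p{1-\gamma}+\frac{\log(1/\varepsilon)}{\log(1/\gamma)} . \tag{5.2}$$

*Proof.* Let $\Theta(t)=\prod_j(t-t_j)/(1-\bar t_jt)$, so that $\Theta(T)=0$. Expand $t^m/\Theta(t)=\sum_{j\le m}\alpha_jt^j$ in $|t|>\gamma$, and put $g(t)=\sum_{j=1}^m(1-s^{2j})\alpha_jt^j$. On the unit circle,

$$\frac{t^m}{\Theta(t)}-g(t)=\sum_{j\le m}s^{|j|}\alpha_j(st)^j .$$

The right-hand side is a Poisson integral of the values of $t^m/\Theta(t)$ on $|t|=s$. Its modulus is therefore at most the first bound in (5.1).

The function $t^m-\Theta g$ has the same modulus on the unit circle, is analytic in $\mathbb D$, and takes the value $T^m$ at $T$. Lemma 2.2 gives the first inequality. For the second, take $s=\sqrt\gamma$. Each factor is then at most $(1+s+s^2)/s\le3/s$.

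The upper estimate for $n^g(\varepsilon)$ follows from (5.1), from $n^g(\varepsilon)\le2n(\varepsilon)$ and from $\log(1/\gamma)\ge1-\gamma$.

For the lower estimate, $\rho_m\ge\gamma^m$ accounts for the second term of (5.2). When $p=1$ it also accounts for the first, since $n^g(\varepsilon)\ge1$ and $1/(1-\gamma)\le1+1/\log(1/\gamma)$.

For $p\ge2$, take $B=\psi(T)$ with $T=\gamma I+a\mathcal N$, where $\mathcal N$ is the nilpotent upper Jordan block of order $p$. As $a\to\infty$, the sequence $(a^{1-p}T^je_p)_j$ converges in $\ell^2$ to $(b_je_1)_j$, where

$$b_j=\binom j{p-1}\gamma^{j-p+1}.$$

The $b_j$ are nondecreasing for $j\le(p-1)/(1-\gamma)$. For $m=\lfloor(p-1)/(2-2\gamma)\rfloor$ we thus have $\sum_{j<m}b_j^2\le\sum_{j\ge m}b_j^2$, and (2.2) gives $\liminf_{a\to\infty}\sigma_m^2\ge1/2$. Hence $n^g(\varepsilon)\ge m+1\ge p/(4-4\gamma)$ for large $a$. □

**Example 5.2.** Let $A$ be Hermitian with spectrum in $E=[-2,2]$, and let

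$$B=\begin{pmatrix}5/2&-3a\\0&5/2\end{pmatrix},\qquad\text{so that}\qquad T=\begin{pmatrix}1/2&a\\0&1/2\end{pmatrix}.$$

For $a\ge3$, the disc $\mathcal F(B)$ contains all of $E$, and (1.2) does not apply. The Faber residual $F_m(A)R_0F_m(B)^{-1}$ gives the bound $2\|F_m(B)^{-1}\|_2$, which tends to infinity with $a$ for each $m\ge1$. In contrast, theorem 4.3 and (5.1) give $\rho_m\le24\sigma_m$ and $\sigma_m\le18\cdot2^{-m/2}$ for all $a$.

### 5.2. Case where the fields of values are disjoint

Under the hypothesis of (1.2), the matrix $T$ is itself a contraction for a suitable $E$, and no logarithm occurs. We record the resulting bound for comparison. It is a direct adaptation of the arguments of [4,6,12].

**Proposition 5.3.** Assume that $d=\operatorname{dist}(\mathcal F(A),\mathcal F(B))>0$. Let $b\in\mathcal F(B)$ be a point nearest to $\mathcal F(A)$, and define $\beta\in[0,\pi/2)$ and $\gamma_\beta$ by

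$$\cos\beta=\frac d{\|A-bI\|_2},\qquad \gamma_\beta=2\sin\frac{\beta}{4-2\beta/\pi}.$$

Then $\cos\beta\ge d/\|\mathcal S\|$ and

$$\|R_m^g\|_{\rm F}\le\min\big\{\sin^m\beta,\ (2+\gamma_\beta)\gamma_\beta^m\big\}\,\|R_0\|_{\rm F}.$$

*Proof.* After a common shift and rotation of $A$ and $B$, we may assume that $b=0$, that $\operatorname{Re}z\ge d$ on $\mathcal F(A)$, and that $\operatorname{Re}z\le0$ on $\mathcal F(B)$. If $y$ is a unit vector with $y^*By=0$, then $\mathcal S(xy^*)y=Ax$ for all $x$. Hence $\|A\|_2\le\|\mathcal S\|$.

For $\tau=d/\|A\|_2^2$ we have $\|I-\tau A\|_2\le\sin\beta$ and $\|(I-\tau B)^{-1}\|_2\le1$. The polynomial $(1-\tau z)^m(I-\tau B)^{-m}$ in lemma 2.1 gives the first bound.

Now let $\beta>0$ and $E=\{z:\operatorname{Re}z\ge d,\ |z|\le\|A\|_2\}$. It is shown in [6] that $t_0=\varphi(0)$ has modulus $\gamma_\beta<\sin\beta$. For $\operatorname{Re}\xi\ge0$, the function $\psi(t)-\xi t\psi'(t)$ omits $E$ by (3.2), and it has a pole at $0$. Schwarz's lemma gives

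$$|\varphi(\psi(t)-\xi t\psi'(t))|\le|t|.$$

By symmetry and (3.2), $t_0\psi'(t_0)>0$. Taking $t=t_0$, we find that $|\varphi|\le\gamma_\beta$ on the closed left half-plane. Von Neumann's inequality for this half-plane yields $\|T\|_2\le\gamma_\beta$.

For convex $E$, Kövari and Pommerenke [15] proved that $|F_m(\psi(t))-t^{-m}|\le1$ in $\mathbb D$. By (3.1), this difference equals $t\,g(t)$ with $\|g\|_\infty\le1$. Thus $F_m(B)=T^{-m}(I+T^{m+1}g(T))$ with $\|g(T)\|_2\le1$. Applying lemmas 2.1 and 3.1 to $F_m(z)F_m(B)^{-1}$, we obtain

$$\rho_m\le\frac{2\gamma_\beta^m}{1-\gamma_\beta^{m+1}}.$$

Since $\rho_m\le1$, this implies $\rho_m\le2\gamma_\beta^m+\gamma_\beta^{m+1}$. □

This bound is never larger than (1.2), and its asymptotic factor is strictly smaller when $\beta>0$.

## 6. Conclusion

Block GMRES for (1.1) converges at an explicit rate as soon as the eigenvalues of $B$ lie outside a compact convex set containing $\mathcal F(A)$. For each such set and each $B$, the worst-case residual is given by $\sigma_m$ up to a factor $O(1+\log\min(m,p))$, and this order is attained on a segment for odd $m=p$. The factor is at most 5 once $m\ge2n(1/7)$. Nonnormality of $B$ can force a number of steps of order $p/(1-\gamma)$, but for $\varepsilon\le1/7$ the total never exceeds a constant multiple of (5.2). The lower bounds concern the worst $A$ and $R_0$, so a particular problem may converge faster.
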